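# Linearization variance estimation from second order inclusion probabilities

Claude

*Autonomous unpublished manuscript*

*Stima della varianza per linearizzazione e probabilità di inclusione del secondo ordine*

**Abstract** Consistency of the linearization (Yates-Grundy) variance estimator is usually proved under conditions on inclusion probabilities up to order four. We consider fixed size designs with $\pi_i\ge cn/N$ and $|\pi_{ij}-\pi_i\pi_j|\le K\pi_i\pi_j/n$, and non-degenerate, strictly Hadamard-differentiable functionals. No further condition on the design is needed if and only if $n/\sqrt N\to\infty$. A spectral modification of the estimator is consistent whenever $n\to\infty$. Among differentiable Lipschitz functionals that are smooth in the sample weights, strictness is also necessary. For high entropy designs with inclusion probabilities bounded below, and an *i.i.d.* population, consistency is equivalent to $\sum_{i\ne j}(\pi_{ij}-\pi_i\pi_j)^2=o(N)$, which can fail.

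**Abstract** *Si studia la consistenza dello stimatore della varianza per linearizzazione. Per disegni di ampiezza fissa che soddisfano le usuali condizioni del primo e del secondo ordine, e per funzionali non degeneri strettamente differenziabili, non servono altre ipotesi sul disegno se e solo se $n/\sqrt N\to\infty$.*

**Key words:** Sampling design, variance estimation, linearization, entropy, strict differentiability

## 1 Introductory aspects

Standard errors of non-linear survey statistics are commonly computed by the rule of Deville [8]. The influence function is estimated at the sampled units, and these values are inserted into a variance estimator for totals. The rule only uses first and second order inclusion probabilities, but its justifications use more. They control the variance of the variance estimator, and so involve inclusion probabilities up to order four, which are known for few designs (cfr. [1], [2], [11], [14]).

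Another route is to restrict attention to high entropy designs. Hájek-type estimators are treated in this way in [4]. Conti [7] gives a functional central limit theorem for such designs, and derives from it Deville's estimator for functionals with a continuous Hadamard derivative.

Our goal is to determine what the rule actually requires of the design and of the functional. Low order inclusion probabilities do not determine asymptotic normality [5]. We show that they can settle variance estimation.

- Under the customary second order condition (B2 below) alone, the Yates-Grundy estimator has error $O(\sqrt N/n)$ for bounded variables, and this order is attained. Third order conditions suffice at every sampling fraction, so under B2 fourth order conditions are never needed (Propositions 1, 3).
- For $n\le\sqrt N$ there are designs satisfying B2 under which every unbiased estimator has worst case mean error bounded away from zero. A biased spectral estimator always has error $O(n^{-1/2})$ under B2 (Propositions 2, 3).
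- For a class of equal probability designs, we characterize the arrays $(\pi_{ij})$ that by themselves guarantee a consistent variance estimator (Proposition 4).
- The consistency results extend to strictly Hadamard-differentiable functionals. Within a class of smooth Lipschitz functionals, strictness is necessary (Propositions 5, 6).
- In the setting of [7], with inclusion probabilities bounded below, we give a necessary and sufficient condition for consistency. High entropy does not imply it (Proposition 7, Corollary 2).

Several ingredients have precedents. Block designs were used to imitate simple random sampling in [3]. Spectral splitting of quadratic forms under limited independence appears in [10], and our spectral estimator resembles the finite rank approximations of [12] and [9]. Lemma 1 is a version of the link between strict differentiability and continuity of gradients [6]; cfr. [15] for the jackknife.

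## 2 Basic concepts and symbols

A sample of fixed size $n$ is drawn from $N$ units by a design $P$. Let $D_i$ be the sample indicator of unit $i$, and let $\pi_i>0$, $\pi_{ij}$, $\pi_{ijk}$ be the inclusion probabilities. Put $\pi_{ii}=\pi_i$ and $\Delta_{ij}=\pi_{ij}-\pi_i\pi_j$, so that $\sum_j\Delta_{ij}=0$. Simple random sampling without replacement is abbreviated SRS. For $x\in\mathbb R^N$ let

$$V(x)=\frac1n\sum_{i,j}\Delta_{ij}x_ix_j .$$

If $x_i=g_iu_i$ with $g_i=n/(N\pi_i)$, this is $n$ times the variance of the Horvitz-Thompson estimator of the mean of the $u_i$. When all $\pi_{ij}>0$, two unbiased estimators of $V(x)$ are

$$\hat V_{YG}(x)=-\frac1{2n}\sum_{i\ne j}\frac{\Delta_{ij}}{\pi_{ij}}D_iD_j(x_i-x_j)^2,\qquad \hat V_{HT}(x)=\frac1n\sum_{i,j}\frac{\Delta_{ij}}{\pi_{ij}}D_iD_jx_ix_j .$$

The first is estimator (10) of [7], with the usual factors $1/2$ and $1/\pi_i$ restored.

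We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert-Schmidt norms. Let $R$ be the matrix with zero diagonal and entries $R_{ij}=\Delta_{ij}/\sqrt{\pi_i\pi_j}$. Let $e_k$ be orthonormal eigenvectors of $R$, with eigenvalues ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Define

$$\Lambda=1+|\lambda_1|,\qquad \kappa=\frac1n\sum_{k\le n}|\lambda_k|,\qquad \chi_N=\frac1N\sum_{i\ne j}\Delta_{ij}^2,\qquad \eta=\max_{i,j,k\text{ distinct}}\Big|\frac{\pi_{ijk}}{\pi_i\pi_j\pi_k}-1\Big| .$$

The number $\Lambda$ bounds the design effect, in the sense that

$$\mathrm{Var}_P\Big(\sum_ia_iD_i\Big)\le\Lambda\sum_i\pi_ia_i^2 .\tag{1}$$

Limits are taken along sequences of populations and designs with $n\to\infty$. The values $y_1,\dots,y_N$ have d.f. $F_N$, whose Hájek estimator is

$$\hat F_H(y)=\hat N^{-1}\sum_i\pi_i^{-1}D_iI(y_i\le y),\qquad \hat N=\sum_i\pi_i^{-1}D_i .$$

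The following assumptions are used only where stated. The constants $c,K>0$ do not depend on $N$.

- B1. $\pi_i\ge cn/N$ for all $i$.
- B2. $|\Delta_{ij}|\le K\pi_i\pi_j/n$ for all $i\ne j$, and $n\ge2K$.
- B3. $\|F_N-F\|_\infty\to0$ for a continuous d.f. $F$.

When the $\pi_i$ are bounded below, B2 is the second order condition of [1]. It excludes cluster sampling and very fine stratification. It implies

$$\|R\|_{HS}\le K,\qquad \Lambda\le1+K,\qquad \kappa\le K/\sqrt n,\qquad |\Delta_{ij}|/\pi_{ij}\le2K/n\quad(i\ne j).\tag{2}$$

## 3 Main basic results

### 3.1 Upper bounds

**Proposition 1.** *Let $|x_i|\le b$, let all $\pi_{ij}>0$, and put $H^2=\sum_{i\ne j}\pi_i\pi_j\Delta_{ij}^2/\pi_{ij}^2$. Then*

$$E_P|\hat V_{YG}(x)-V(x)|\le 8b^2H\,\frac{\sqrt{\Lambda N}}{n}.\tag{3}$$

*Under B2, both $\hat V_{YG}$ and $\hat V_{HT}$ satisfy*

$$E_P|\hat V(x)-V(x)|\le C_K\,b^2\min\Big\{\frac{\sqrt N}{n},\ \sqrt{\eta+\frac1n}\Big\},\tag{4}$$

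*where $C_K$ depends only on $K$.*

*Proof.* Let $(c_{ij})$ be symmetric with zero diagonal. Put $Q=\sum c_{ij}D_iD_j$, $Q_0=\sum c_{ij}\pi_i\pi_j$ and $T_i=\sum_jc_{ij}(D_j-\pi_j)$. Then

$$Q-Q_0=\sum_i(D_i+\pi_i)T_i .\tag{5}$$

Each $T_i$ is linear in the indicators, and $E_P(D_i+\pi_i)^2\le4\pi_i$. By (1) and two applications of the Cauchy-Schwarz inequality,

$$E_P|Q-Q_0|\le2\sqrt\Lambda\sum_i\Big(\sum_j\pi_i\pi_jc_{ij}^2\Big)^{1/2}\le2\sqrt{\Lambda N}\Big(\sum_{i,j}\pi_i\pi_jc_{ij}^2\Big)^{1/2}.$$

Moreover $E_P|Q-E_PQ|\le2E_P|Q-Q_0|$. The estimator $\hat V_{YG}$ has the form $Q$, with $|c_{ij}|\le2b^2|\Delta_{ij}|/(n\pi_{ij})$. This proves (3). Under B2 we have $H\le2K$, which gives the first bound in (4).

For distinct $i,j,k$, B2 yields

$$\big|E_P[(D_j-\pi_j)(D_k-\pi_k)\mid D_i=1]\big|\le\pi_j\pi_k(\eta+2K/n),\qquad E_P[(D_j-\pi_j)^2\mid D_i=1]\le3\pi_j .$$

Since $|c_{ij}|\le\bar c:=4Kb^2/n^2$, it follows that

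$$E_P[T_i^2\mid D_i=1]\le\bar c^{\,2}n^2\{\eta+(2K+3)/n\},\qquad E_PT_i^2\le\bar c^{\,2}\Lambda n .$$

Inserting these in (5) gives the second bound in (4).

The off-diagonal part of $\hat V_{HT}$ is treated in the same way. By (1), its diagonal part has standard deviation at most $b^2\sqrt{\Lambda/n}$. ∎

The dependence on $N$ disappears if the small eigenvalues of $R$ are discarded. Put $R'=\sum_{k\le n}\lambda_ke_ke_k^\top$ and

$$\hat V_{SP}(x)=\frac1n\sum_i(1-\pi_i)D_ix_i^2+\frac1n\sum_{i\ne j}\frac{R'_{ij}}{\sqrt{\pi_i\pi_j}}D_iD_jx_ix_j .$$

This estimator has no tuning parameter, and it allows some $\pi_{ij}$ to vanish.

**Proposition 2.** *For every design and every $x$ with $|x_i|\le b$,*

$$E_P|\hat V_{SP}(x)-V(x)|\le3\Lambda^{3/2}b^2\,(\kappa+n^{-1/2}).$$

*Under B2 the error is therefore $O(b^2n^{-1/2})$, whatever $N$ is.*

*Proof.* Let $a_i=\sqrt{\pi_i}\,x_i$ and $Z_i=(D_i-\pi_i)x_i/\sqrt{\pi_i}$. Then $\|a\|^2\le nb^2$, and $E_P(v^\top Z)^2\le\Lambda b^2\|v\|^2$ for all $v$, by (1). We have

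$$n(\hat V_{SP}-V)=\sum_i(1-\pi_i)x_i^2(D_i-\pi_i)+2a^\top R'Z-a^\top(R-R')a+\sum_{k\le n}\lambda_k(e_k^\top Z)^2-\sum_iR'_{ii}\frac{D_i}{\pi_i}x_i^2 .$$

Note that $\|R-R'\|_{op}\le\kappa$ and $\sum_i|R'_{ii}|\le n\kappa$. The expected absolute values of the five terms are thus at most $b^2$ times

$$\sqrt{\Lambda n},\qquad 2|\lambda_1|\sqrt{\Lambda n},\qquad n\kappa,\qquad \Lambda n\kappa,\qquad n\kappa .$$

Adding them proves the bound. The last claim follows from (2). ∎

Both results extend to unbounded and to estimated variables, such as regression residuals.

**Corollary 1.** *Assume B2 and*

$$\lim_{b\to\infty}\limsup_N\frac1n\sum_i\pi_ix_i^2I(|x_i|>b)=0 .$$

*Let $\hat x$ depend on the sample in any way, with $n^{-1}\sum_iD_i(\hat x_i-x_i)^2\to0$ in probability. Then $\hat V_{SP}(\hat x)-V(x)\to0$ in probability. The same holds for $\hat V_{YG}$ and $\hat V_{HT}$ if $n/\sqrt N\to\infty$, or if $\eta\to0$.*

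*Proof.* Put $\|v\|_s^2=n^{-1}\sum_iD_iv_i^2$. Each estimator satisfies $|\hat V(v)|\le\Gamma\|v\|_s^2$ for all $v$, with $\Gamma$ bounded in probability. For $\hat V_{YG}$ and $\hat V_{HT}$, take $\Gamma=1+2K$, by (2). For $\hat V_{SP}$ take

$$\Gamma=1+\Big(\sum_{i\ne j}\frac{(R'_{ij})^2D_iD_j}{\pi_i\pi_j}\Big)^{1/2},$$

where the sum has mean at most $2K^2$. Since $\hat V$ is a quadratic form,

$$|\hat V(v)-\hat V(w)|\le\Gamma\,\|v-w\|_s\|v+w\|_s .\tag{6}$$

By (1), $V$ satisfies the same inequality with constant $\Lambda$ and norm $(E_P\|v\|_s^2)^{1/2}$. Hence $\hat x$ may be replaced by $x$, and $x$ by its truncation at a large level $b$. Propositions 1 and 2 then apply. ∎

### 3.2 Lower bounds

**Proposition 3.** *Let $n\ge4$ and $m\ge2$ be powers of two, and let $N=nm$.*

*(a) There is a design with $\pi_i=n/N$, satisfying B2 with $K=2$ and $\Delta_{ij}\le0$ for $i\ne j$, with the following property. If the $x_i$ are bounded and i.i.d. with variance $\sigma^2$, independent of the sample, then for every function $v$*

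$$\mathbb E\,E_P|\hat V_{YG}(x)-v(x)|\ge\frac{\sigma^2}{250}\min\Big\{1,\frac{\sqrt N}n\Big\}.$$

*(b) If $n\le\sqrt N$, there is a design with $\pi_i=n/N$, satisfying B2 with $K=2$, with the following property. Every estimator $T$ that is unbiased for $V(x)$ on $\{-1,1\}^N$ has $E_P|T-V(x)|\ge1/16$ for some $x\in\{-1,1\}^N$.*

*Proof.* Put $q=\max(n,m)$, $r=\min(n,m)$ and $\nu=q/m$. Let $X$ and $W$ be additive subgroups of the field $\mathbb F_q$, of orders $n$ and $m$. Let $\ell:\mathbb F_q\to W$ be additive and onto. Identify the population with the group $X\times W$, and call the sets $\{u\}\times W$ *rows*. For $a\in\mathbb F_q$ consider the subgroup

$$U_a=\{(u,\ell(au)):u\in X\}.$$

A non-zero element $(u,w)$ lies in exactly $\nu$ of these subgroups if $u\ne0$, and in none if $u=0$.

Design $P_1$ draws $a$ uniformly, and then a uniform coset of $U_a$. Design $P_2$ draws $n/r$ rows by SRS, and then $r$ units by SRS in each of them. Both have size $n$ and $\pi_i=1/m$. Put

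$$P_0=(1-\beta)P_1+\beta P_2,\qquad \beta=\frac{q-1}{N-1}<\frac12 .$$

Under $P_0$, two units of the same row have $\pi_{ij}=\beta(r-1)/\{m(m-1)\}$, which is the SRS value. All other pairs share a common $\pi_{ij}$. Since the size is fixed, this is the SRS value too.

(a) For signs $\epsilon_a$ with $\sum_a\epsilon_a=0$, and for $z\ne0$, put $S_z=\sum_{a:z\in U_a}\epsilon_a$. Choose the signs at random, and let $z=(u,w)$ with $u\ne0$. Then $S_z$ is a sum of $\nu\le q/2$ draws without replacement. Thus $ES_z^2\ge\nu/2$, and $ES_z^4\le3\nu^2$ by comparison with independent draws [13, Theorem 4]. Hölder's inequality gives $E|S_z|\ge\sqrt\nu/5$. We may therefore fix the signs so that $\sum_{z\ne0}|S_z|\ge(N-m)\sqrt\nu/5$.

Let $\mathcal Z=\{z\ne0:S_z\ge0\}$. Reversing all signs if necessary, $|\mathcal Z|\ge N/2$. Since $\sum_{z\neq0}S_z=0$ and $qn=\nu N$,

$$\frac1q\sum_a\epsilon_a\frac{|\mathcal Z\cap U_a|}n=\frac1{2qn}\sum_{z\ne0}|S_z|\ge\frac3{40\sqrt\nu}.\tag{7}$$

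Design $P_3$ draws $z$ from the uniform law $\mu$ on $\mathcal Z$, and then $n/2$ of the $N/2$ pairs $\{i,i+z\}$ by SRS. Take $P=(P_0+P_3)/2$. A direct computation gives

$$\theta_{ij}:=\frac{\Delta_{ij}}{\pi_i\pi_j}=\frac{N-n}{2n}\Big\{\frac{N\mu(i+j)-2}{N-2}-\frac1{N-1}\Big\}\in\Big[-\frac2n,0\Big].$$

Here $N\mu$ lies in $[1,2]$ on $\mathcal Z$, and vanishes elsewhere. As $-\Delta_{ij}/\pi_{ij}=(1+\theta_{ij})^{-1}-1$, there are constants $\gamma_0$ and $\gamma\ge1/4$ such that

$$-\Delta_{ij}/\pi_{ij}=\{\gamma_0-\gamma I(i+j\in\mathcal Z)\}/n .$$

Consequently, when the sample is a coset of $U_a$,

$$\mathbb E\,\hat V_{YG}(x)=\sigma^2\{\gamma_0(n-1)-\gamma|\mathcal Z\cap U_a|\}/n .$$

Since $\epsilon_a$ has mean zero under $P_1$, (7) gives

$$\mathbb E\,E_{P_1}|\hat V_{YG}-v|\ge\big|\mathbb E\,E_{P_1}[\epsilon_a\hat V_{YG}]\big|\ge\frac{3\sigma^2}{160\sqrt\nu}.$$

Finally, $P\ge P_1/4$ and $\nu^{-1/2}=\min(1,\sqrt N/n)$.

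(b) Now $q=m$, $r=n$, $\nu=1$ and $\beta<1/n$. Modify $P_0$ by drawing $a$ with probability $(1+\epsilon_a/n)/q$. Two units in different rows belong to exactly one possible sample, a coset of some $U_a$. For them $\pi_{ij}=\pi_i\pi_j(1-\beta)(1+\epsilon_a/n)$. So B2 holds with $K=2$.

For each sample $s$, expand $T(s,x)$ as a multilinear polynomial in $(x_i)_{i\in s}$. If $s$ is a coset, a monomial of degree at least two in these variables occurs for no other sample. Unbiasedness then determines its coefficient, and

$$T(s,x)=\text{(an affine function of }x)+\frac{c_s}n\sum_{i\ne j\in s}x_ix_j ,$$

where $c_s$ is the common value of $\Delta_{ij}/\pi_{ij}$ in $s$. If $\epsilon_a=1$, then $c_s\ge-1/(n^2-1)$.

Let the $x_i$ be independent signs with mean $t$. Then $\mathbb EV(x)=(1-1/m)(1-t^2)$. For a coset with $\epsilon_a=1$, the function $\psi(t)=\mathbb E[T(s,x)-V(x)]$ is a quadratic with leading coefficient

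$$(n-1)c_s+1-1/m\ge1/2 .$$

Hence $\{|\psi(-1)|+2|\psi(0)|+|\psi(1)|\}/4\ge1/4$. These cosets have total probability at least $1/4$, and the claim follows by averaging. ∎

The next result concerns a single array $(\pi_{ij})$, and all estimators. Call an estimator *second order consistent* if it depends only on the sample, the observed values and the array, and if its mean absolute error tends to zero uniformly over $|x_i|\le1$ and over all designs of size $n$ having that array.

**Proposition 4.** *Let $N$ be a multiple of four, $n\le N/2$, and $\pi_i=n/N\to f>0$. Let $\Lambda$ be bounded. Suppose that the array comes from a design that uses SRS with a fixed probability $\alpha>0$, and any other design otherwise. The following are equivalent:*

*(i) $\chi_N\to0$;*

*(ii) $\hat V_{YG}$ is second order consistent;*

*(iii) some estimator is second order consistent.*

*Proof.* The $\pi_{ij}$ are bounded below, so $H^2=O(N\chi_N)$, and (3) shows that (i) implies (ii). Clearly (ii) implies (iii). It remains to show that every estimator has worst case error at least $\alpha\chi_N/(7\Lambda)$.

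Split the units into pairs $p_h=\{i_h,j_h\}$, and take signs $u_i$. Put

$$B_{hk}=\sum_{i\in p_h,\,j\in p_k}u_iu_j\Delta_{ij}\quad(h\ne k),\qquad B_{hh}=0 .$$

The average of $\|B\|_{HS}^2$ over all pairings and signs is $N\chi_N(N-2)/(N-1)$. Fix a choice with $\|B\|_{HS}^2\ge N\chi_N/2$. The matrix $B$ is a non-negative definite matrix of norm at most $2\|\Delta\|_{op}\le\Lambda$, minus its diagonal. Hence $\|B\|_{op}\le\Lambda$.

Let $\epsilon$ be a fair sign. Given $\epsilon$, let $v$ be the vector of signs of a centered Gaussian vector with covariance $I+\epsilon B/\Lambda$. By Sheppard's formula,

$$E[v_hv_k\mid\epsilon]=\epsilon\,\frac2\pi\arcsin(B_{hk}/\Lambda)\qquad(h\ne k).$$

Unconditionally, the $v_h$ are thus pairwise independent fair signs. Let the $v'_h$ be independent fair signs, independent of $(\epsilon,v)$. Define two populations by

$$x_{i_h}=u_{i_h}v_h,\quad x_{j_h}=u_{j_h}v_h,\qquad x'_{i_h}=u_{i_h}v'_h,\quad x'_{j_h}=-u_{j_h}v'_h .$$

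Since $nV(x)$ equals $v^\top Bv$ plus a constant,

$$E|V(x)-V(x')|\ge E[\epsilon V(x)]\ge\frac{2\|B\|_{HS}^2}{\pi n\Lambda}\ge\frac{2\chi_N}{\pi\Lambda}.\tag{8}$$

The two populations agree on exactly one unit of each pair, selected by the sign $v_hv'_h$. Given $x$, and also given $x'$, these signs are pairwise independent and fair.

Given either population, consider the following design. With probability $1-\beta$, where $\beta=(N/2-1)/(N-1)<1/2$, take the set of agreement. Otherwise take $N/4$ whole pairs by SRS. Then subsample $n$ units by SRS. As in the previous proof, this design has the array of SRS. Substituting it for the SRS component of the original design leaves the array unchanged.

With probability at least $\alpha/2$, the sample is then drawn from the set of agreement, and the estimator takes the same value for $x$ and $x'$. By (8), the two average errors sum to at least $\alpha\chi_N/(\pi\Lambda)$. ∎

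## 4 Variance estimation for Hadamard-differentiable functionals

### 4.1 The role of strict differentiability

Let $\phi$ be a real functional on the set $\mathcal G$ of d.f.s on a closed interval, and let $F\in\mathcal G$ be continuous. Let $\mathbb C_F$ be the space of functions $b\circ F$, with $b$ continuous on $[0,1]$ and $b(0)=b(1)=0$. D.f.s and their increments are given the sup-norm.

We say that $\phi$ is *strictly Hadamard-differentiable* at $F$ if there is a continuous linear map $\phi'_F$ on $\mathbb C_F$ such that

$$\frac{\phi(G_k+t_kh_k)-\phi(G_k)}{t_k}\to\phi'_F(h)\tag{9}$$

whenever $G_k\to F$, $0<t_k\to0$, $h_k\to h\in\mathbb C_F$, and $G_k,\ G_k+t_kh_k\in\mathcal G$. Ordinary Hadamard-differentiability requires (9) only for $G_k=F$. The strict form is the one used in the delta method with a moving centre, such as $F_N$ (cfr. [16, Section 3.9]).

In either case, the Riesz theorem provides an *influence function* $\tau$ of bounded variation. It satisfies $\int\tau\,dF=0$, and $\phi'_F(h)=\int\tau\,dh$ whenever $h=b\circ F$ with $b$ Lipschitz. Put $\sigma^2=\int\tau^2dF$.

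Strict differentiability implies that $\phi$ is Lipschitz near $F$. Otherwise there would be $G_k,G'_k\to F$, at distance $\delta_k>0$, with $|\phi(G'_k)-\phi(G_k)|\ge k\delta_k$. Taking $t_k=\min(k\delta_k,\sqrt{\delta_k})$ would contradict (9) with $h=0$.

Suppose then that $\phi$ has Lipschitz constant $L$ near $F$. Let $G$, close to $F$, have finite support $z_1<\dots<z_r$. Regard $\phi$ as a function of $G(z_1),\dots,G(z_{r-1})$, and let $(\alpha_l)$ be its gradient. The gradient exists almost everywhere, by Rademacher's theorem; at the other points take any limit of gradients. The *linearized variable* is

$$\tau_G(y)=\sum_l\alpha_l\{I(y\le z_l)-G(z_l)\},\qquad\text{where }\sum_l|\alpha_l|\le L .\tag{10}$$

Far from $F$ it may be defined arbitrarily. From now on

$$x_i=g_i\tau(y_i),\qquad \hat x_i=g_i\tau_{\hat F_H}(y_i).$$

Thus $V(x)$ is the design variance of the linear term of $\sqrt n(\phi(\hat F_H)-\phi(F_N))$, and $\hat V_{YG}(\hat x)$ is Deville's estimator. We call $\hat V(\hat x)$ *consistent* if $\hat V(\hat x)-V(x)\to0$ in probability.

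We repeatedly use the bound

$$\Big|\int u\,dh\Big|\le TV(u)\,\|h\|_\infty ,\tag{11}$$

where $TV$ denotes total variation, and $h$ is the d.f. of a finite signed measure of total mass zero.

**Lemma 1.** *If $\phi$ is strictly Hadamard-differentiable at $F$, then*

$$\int(\tau_G-\tau)^2\,dG\to0\quad\text{as }G\to F\text{ through finitely supported d.f.s.}\tag{12}$$

By (10) and (11), it makes no difference whether $dG$ or $dF$ is used in (12).

*Proof.* Let $G_k\to F$. By approximation, we may assume that the gradient exists at each $G_k$. Fix $y$, and put $h_k=G_k(\cdot\wedge y)-G_k(y)G_k$. Then $h_k\to F(\cdot\wedge y)-F(y)F$. Choose $t_k\to0$ so fast that the quotient in (9) is within $1/k$ of the directional derivative at $G_k$. This gives

$$\int_{(-\infty,y]}\tau_{G_k}\,dG_k\to\int_{(-\infty,y]}\tau\,dF .$$

By (11), $dG_k$ may be replaced by $dF$. By Helly's theorem, every subsequence of $(\tau_{G_k})$ has a further subsequence that converges pointwise and boundedly. Its limit must equal $\tau$, $F$-almost everywhere. Dominated convergence completes the proof. ∎

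**Proposition 5.** *Let $\phi$ be strictly Hadamard-differentiable at $F$.*

*(a) Under B1-B3, $\hat V_{SP}(\hat x)$ is consistent. So are $\hat V_{YG}(\hat x)$ and $\hat V_{HT}(\hat x)$ if $n/\sqrt N\to\infty$, or if $\eta\to0$.*

*(b) Let $\sigma^2>0$, and let sizes be given such that $n\to\infty$ but $n/\sqrt N\not\to\infty$. Then there are populations and designs of these sizes, satisfying B1-B3, for which $\hat V_{YG}(\hat x)$ is not consistent.*

*Proof.* (a) By (1) and B1, we have $\hat N/N\to1$ and $\hat F_H(y)\to F(y)$ in probability, for every $y$. The convergence is uniform in $y$, because $F$ is continuous. By Lemma 1,

$$\frac1n\sum_iD_i(\hat x_i-x_i)^2\le\frac{\hat N}{cN}\int(\tau_{\hat F_H}-\tau)^2\,d\hat F_H\to0$$

in probability. The $x_i$ are bounded, so Corollary 1 applies.

(b) Consider a subsequence along which $n=O(\sqrt N)$; elsewhere use SRS. Choose powers of two $n'\in(n/4,n/2]$ and $N'\in(N/4,N/2]$. Draw $n'$ of the first $N'$ units by the design of Proposition 3(a). Independently, draw $n-n'$ of the other units by SRS. Then B1 and B2 hold, with $c=1/2$ and $K=8$.

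Let the $y_i$ be i.i.d. from $F$. On the first stratum $g_i$ is a constant, at least $1/2$. Moreover, $\hat V_{YG}(x)$ is $n'/n$ times the estimator of that stratum, plus a term that depends only on the other stratum. Conditioning on the latter, Proposition 3(a) shows that $\mathbb E\,E_P|\hat V_{YG}(x)-V(x)|$ is bounded away from zero.

Both $\hat V_{YG}(x)$ and $V(x)$ are uniformly bounded. By the Glivenko-Cantelli theorem, we can therefore select populations that satisfy B3, and for which the difference does not tend to zero in probability. By (6) and the proof of (a), replacing $x$ with $\hat x$ in the estimator changes it by $o_P(1)$. ∎

**Proposition 6.** *Let $\phi$ be Hadamard-differentiable at $F$. Near $F$, let it be Lipschitz and, on each finite support, continuously differentiable in the positive masses. Then $\hat V_{YG}(\hat x)$ is consistent along all sequences satisfying B1-B3 with $n=N/2$ if and only if $\phi$ is strictly Hadamard-differentiable at $F$.*

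*Proof.* Sufficiency is in Proposition 5. For necessity we first prove (12), and then deduce (9).

Let $G_k\to F$ be finitely supported. Put $w_k=a(\tau-\int\tau\,dG_k)$, where $a\ge0$ is so small that $|w_k|\le1/2$. For fixed $k$, form a population of two equal strata with values in the support of $G_k$, whose distributions tend to $(1\pm w_k)\,dG_k$ as $N\to\infty$. Draw half of each stratum by SRS. Then B1 and B2 hold, with $c=1$ and $K=2$.

As $N\to\infty$, the masses of $\hat F_H$ tend to those of $G_k$ in probability. By continuity of the gradient, $2\hat V_{YG}(\hat x)\to\Psi_k(\tau_{G_k})$ in probability, while $2V(x)\to\Psi_k(\tau)$. Here

$$\Psi_k(u)=\mathrm{Var}_{G_k}(u)-\Big(\int uw_k\,dG_k\Big)^2 .$$

Now let $N=N_k$ grow fast enough with $k$. Then B3 holds, and consistency forces $\Psi_k(\tau_{G_k})-\Psi_k(\tau)\to0$. Put $\rho(G)=\int\tau\,\tau_G\,dG$. Using first $a=0$ and then $a>0$, we obtain

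$$\int\tau_G^2\,dG\to\sigma^2,\qquad\rho(G)^2\to\sigma^4\qquad\text{as }G\to F.\tag{13}$$

If $\sigma=0$, this gives (12). If $\sigma>0$, it gives (12) once we know that $\rho>0$ near $F$.

Suppose instead that $\rho(G_k)<0$ for some sequence $G_k\to F$. Define d.f.s by $dG_{k,t}\propto e^{t\tau}dG_k$ and $dF_t\propto e^{t\tau}dF$. Then

$$\frac d{dt}\phi(G_{k,t})=\rho(G_{k,t}).$$

This derivative is continuous in $t$. By (13), it does not vanish for $0\le t\le t_0$ and large $k$, if $t_0$ is small. So it stays negative, and letting $k\to\infty$ gives $\phi(F_t)\le\phi(F)$ for $0\le t\le t_0$. But differentiability at $F$ gives $(\phi(F_t)-\phi(F))/t\to\sigma^2>0$, a contradiction. Hence (12) holds.

Now consider the quotient in (9). Since $\phi$ is Lipschitz, we may move $G_k$ and $G_k+t_kh_k$ by $o(t_k)$, so that they have a common finite support. By the mean value theorem, the quotient equals $\int\tau_{G_k^*}\,dh_k$ for some $G_k^*\to F$.

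Let $\tilde h=b\circ F\in\mathbb C_F$ with $b$ Lipschitz. By (11), the quotient is within $L\|h_k-\tilde h\|_\infty$ of $\int\tau_{G_k^*}\,d\tilde h$. By (12), this last integral tends to $\phi'_F(\tilde h)$. Such functions $\tilde h$ are dense in $\mathbb C_F$, and (9) follows. ∎

### 4.2 High entropy designs

We now drop B2, and use the framework of [7] with inclusion probabilities bounded below. Let $P_R$ be the rejective design with the same $\pi_i$ as $P$.

- H1. The $y_i$ are i.i.d. with continuous d.f. $F$, and the design does not depend on them.
- H2. $\pi_i\ge c>0$, $\ n/N\to f$, $\ N^{-1}\sum_i\pi_i^{-1}\to A$, and $d_N=\sum_i\pi_i(1-\pi_i)\to\infty$.
- H3. $d_H(P,P_R)=\sum_s\big(\sqrt{P(s)}-\sqrt{P_R(s)}\big)^2\to0$.

The limiting variance in [7] is $f(A-1)\sigma^2$.

**Proposition 7.** *Assume H1-H3, and let $\phi$ be strictly Hadamard-differentiable at $F$, with $\sigma^2>0$. Then $\hat V_{YG}(\hat x)\to f(A-1)\sigma^2$, in probability with respect to model and design jointly, if and only if $\chi_N\to0$.*

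*Proof.* A superscript or subscript $R$ refers to $P_R$, and $C,c'$ denote positive constants. Hájek [12] proved that, uniformly in $i\ne j$,

$$\Delta^R_{ij}=-d_N^{-1}\pi_i(1-\pi_i)\pi_j(1-\pi_j)(1+o(1)).$$

Since the rows of $\Delta^R$ sum to zero, for large $N$ their absolute sums are at most $1/2$. So $\|\Delta^R\|_{op}\le1/2$.

By H3, the total variation distance between $P$ and $P_R$ tends to zero. Hence $\delta_N=\max_{i\ne j}|\Delta_{ij}|\to0$, and the $\pi_{ij}$ are bounded below. For the same reason we may assume that the sample is drawn from $P_R$, while the coefficients of the estimator remain those of $P$.

Write $\hat\tau=\tau_{\hat F_H}$ and $\hat V_{YG}(\hat x)=\sum_{i,j}M_{ij}\hat\tau(y_i)\hat\tau(y_j)$. Then $M_{ij}=g_ig_jD_iD_j\Delta_{ij}/(n\pi_{ij})$ for $i\ne j$, and

$$M_{ii}=\frac{g_i^2D_i}{n\pi_i}\{\pi_i(1-\pi_i)+T_i-U_i\},$$

where

$$T_i=\sum_{j\ne i}\frac{\Delta_{ij}^2D_j}{\pi_{ij}\pi_j},\qquad U_i=\sum_{j\ne i}\Delta_{ij}\Big(\frac{D_j}{\pi_j}-1\Big).$$

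*Step 1.* We claim that

$$\hat V_{YG}(\hat x)=\mathrm{Var}_F(\hat\tau)\,\mathrm{tr}\,M+O_P(\|M\|_{HS}).\tag{14}$$

Condition on the sample, and put $\xi_i(y)=I(y_i\le y)-F(y)$. For vectors $a_i$ in a normed space and independent fair signs $\epsilon_i$,

$$\mathbb E\sup_y\Big\|\sum_ia_i\xi_i(y)\Big\|^2\le8\,E\Big\|\sum_ia_i\epsilon_i\Big\|^2 .\tag{15}$$

To see this, apply Doob's inequality to the martingale $\sum_ia_i\xi_i/(1-F)$ up to a median of $F$, and argue symmetrically above the median.

Two applications of (15) bound the second moment of $\sup_{y,z}|\sum_{i\in I,j\notin I}M_{ij}\xi_i(y)\xi_j(z)|$ by $64\|M\|_{HS}^2$, for every set $I$ of units. The sum over all $i\ne j$ is four times the average of these sums over $I$. For the diagonal terms, apply (15) to

$$\xi_i(y)\xi_i(z)-\Sigma(y,z)=\xi_i(y\wedge z)-F(y)\xi_i(z)-F(z)\xi_i(y),$$

where $\Sigma(y,z)=F(y\wedge z)-F(y)F(z)$. Altogether,

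$$\sup_{y,z}\Big|\sum_{i,j}M_{ij}\xi_i(y)\xi_j(z)-\Sigma(y,z)\,\mathrm{tr}\,M\Big|=O_P(\|M\|_{HS}).$$

By (10), $\hat\tau(y_i)=\sum_l\alpha_l\xi_i(z_l)+\mu$, with $\sum_l|\alpha_l|\le L$. Here $|\mu|\le L\|\hat F_H-F\|_\infty=O_P(N^{-1/2})$, by (15). The terms involving $\mu$ are also $O_P(\|M\|_{HS})$, because

$$\Big|\sum_{i,j}M_{ij}\Big|\le N\|M\|_{HS},\qquad\sup_y\Big|\sum_{i,j}M_{ij}\xi_i(y)\Big|=O_P(\sqrt N\|M\|_{HS}).$$

This proves (14). By Lemma 1, $\mathrm{Var}_F(\hat\tau)\to\sigma^2$ in probability.

*Step 2.* Let $r_i=\sum_{j\ne i}\Delta_{ij}^2\le N\delta_N^2$. Then $0\le T_i\le Cr_i$ and $E_RU_i^2\le Cr_i$. Hence

$$E_R\|M\|_{HS}^2\le\frac C{N^2}\sum_i(1+r_i+r_i^2)=o(1+\chi_N).$$

By Chebyshev's inequality, $n^{-1}\sum_ig_i^2(1-\pi_i)D_i\to f(A-1)$ in probability. The rest of the trace is

$$\Xi=\frac1n\sum_i\frac{g_i^2D_i}{\pi_i}(T_i-U_i),$$

and $E_R\Xi^2\le C(\chi_N^2+\chi_N)$. Thus (14) becomes

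$$\hat V_{YG}(\hat x)=\sigma^2\{f(A-1)+\Xi\}+o_P(1+\chi_N).\tag{16}$$

If $\chi_N\to0$, consistency follows.

*Step 3.* We have

$$E_R\Xi=\frac1n\sum_{i\ne j}\frac{g_i^2}{\pi_i\pi_j}\Big(\Delta_{ij}^2\frac{\pi^R_{ij}}{\pi_{ij}}-\Delta_{ij}\Delta^R_{ij}\Big)\ge c'\chi_N-C\delta_N .$$

Suppose that $\chi_N$ is bounded away from zero along a subsequence. By the Paley-Zygmund inequality, the probability that $\Xi\ge c'\chi_N/4$ is then bounded away from zero. By (16), the estimator does not converge to $f(A-1)\sigma^2$. ∎

**Corollary 2.** *In Proposition 7, convergence is guaranteed by $d_H(P,P_R)=o(N^{-1/2})$, but not by $d_H(P,P_R)=O(N^{-1/2})$.*

*Proof.* Let $B$ be symmetric with $\|B\|_{HS}=1$, and put $Q=(D-\pi)^\top B(D-\pi)$. Then $|Q|\le\sqrt N\,\|B(D-\pi)\|\le N$, and so $E_RQ^2\le N$. From

$$|p-r|\le(\sqrt p-\sqrt r)^2+2\sqrt r\,|\sqrt p-\sqrt r|$$

we get $|E_PQ-E_RQ|\le Nd_H+2\sqrt{Nd_H}$. This also bounds $\|\Delta-\Delta^R\|_{HS}$. Since $\sum_{i\ne j}(\Delta^R_{ij})^2=o(N)$, it follows that $\sqrt{\chi_N}\le\sqrt N\,d_H+o(1)$.

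For the second claim, let $n=N/2$, and split the population into two fixed halves. With probability $N^{-1/2}$ take one of the halves at random, and otherwise use SRS. Then $d_H\le2N^{-1/2}$ and $\Delta_{ij}=\pm N^{-1/2}/4+O(N^{-1})$, so that $\chi_N\to1/16$. ∎

With an i.i.d. population, this last design satisfies assumptions A1-A5 of [7]. The consistency asserted there for the estimator with exact $\pi_{ij}$ therefore needs an additional condition. The counterexample does not concern the variant in which the $\pi_{ij}$ are replaced by Hájek's approximation.

## 5 An example

For d.f.s on $[0,\infty)$ and $0<p<1$, the generalized Lorenz ordinate is

$$\phi(G)=\int_0^pG^{-1}(t)\,dt=\int_0^\infty(p-G(y))^+\,dy .$$

Assume that $F$ is continuous, and that $F(y)=p$ has a unique solution $Q$. For $G$ near $F$ the last integrand vanishes beyond $Q+1$. Dominated convergence then gives (9), with $\phi'_F(h)=-\int_0^Qh(y)\,dy$. Writing $Q_G=G^{-1}(p)$, the linearized variable on the support of $G$ is

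$$\tau_G(y)=(y-Q_G)I(y\le Q_G)-\{\phi(G)-pQ_G\},$$

as in [7]. The same formula with $G=F$ gives $\tau$.

Under B1-B3 the linearization itself is also valid. Fix $\delta>0$. With probability tending to one, $\hat F_H(y)-p$ and $F_N(y)-p$ both have the sign of $y-Q$ whenever $|y-Q|>\delta$. On this event

$$\Big|\phi(\hat F_H)-\phi(F_N)-\int\tau\,d(\hat F_H-F_N)\Big|\le\int_{Q-\delta}^{Q+\delta}|\hat F_H-F_N|\,dy .$$

By (1), the right side multiplied by $\hat N/N$ has mean at most $C\delta/\sqrt n$. Since $\delta$ is arbitrary, $\hat N/N\to1$ and $\int\tau\,dF_N\to0$, we conclude that

$$\sqrt n\,(\phi(\hat F_H)-\phi(F_N))=n^{-1/2}\sum_i(D_i-\pi_i)x_i+o_P(1).$$

The leading term has variance $V(x)$. By Proposition 5, $\hat V_{SP}(\hat x)$ estimates it consistently at every sampling fraction, and Deville's estimator does so when $n/\sqrt N\to\infty$. Neither a superpopulation model nor an entropy condition is involved. Quantiles themselves are not Lipschitz in the sup-norm, and remain outside the scope of Section 4.
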